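# How to Replace Cone Decomposition by an Exact Criterion and Derive Deeper Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition cut of depth $t$ for a polyhedron in $\mathbf R^n$ inspects a convex set $K$ along edges that lie in $n-t$ half-flats of dimension $t+1$ with a common boundary. We call their union a book, and give a necessary and sufficient condition for the part of $K$ in a book to guarantee the validity of a cutting plane. The resulting book cuts include all decomposition cuts and need neither pseudovertices nor nondegeneracy. For bounded $K$, up to a prescribed margin, they come from a disjunction whose size depends on $t$ and the relative margin but not on $n$. For every fixed $t\ge3$ there are ellipsoids for which one book cut eliminates the whole unit cube, whereas a cut based on subexponentially many edge lines of the cube eliminates an exponentially small fraction of its vertices.

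**Key words:** Concave minimization, Convexity cut, Decomposition cut, Disjunctive cut, Intersection cut

## 1. Introduction

We study cutting planes for problems of the form

$$\min\{\varphi(x)\mid x\in P\cap\Omega\},\tag{1}$$

where $P=\{x\in\mathbf R^n\mid Ax\le b\}$, $A\in\mathbf R^{m\times n}$, and $\Omega$ is an arbitrary set. Concave minimization, reverse-convex programming and integer programming all lead to (1). An inequality $d^Tx\ge\delta$ that holds on $P\cap\Omega$ is a $(P,\Omega)$-*cut*.

Suppose that a vertex $x_0$ of $P$ is to be eliminated, and that we know a convex set $K$ with $x_0\in\operatorname{int}K$ and $\operatorname{int}K\cap P\cap\Omega=\emptyset$. We call an inequality *valid for* $K$ if it holds on $P\setminus\operatorname{int}K$. Every such inequality is a $(P,\Omega)$-cut. The convexity cut of Tuy [20], Balas [1] and Glover [7] is obtained by following the $n$ edges of a cone at $x_0$ to the boundary of $K$.

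Porembski [15] replaced this cone by $2^t$ cones of dimension $n-t$. His main results, Theorem 4.1 and Proposition 5.1 of [15], give sufficient conditions for validity in terms of these cones, and lead to the *decomposition cut* of depth $t$. He later treated low-rank-like objectives [16], as well as degeneracy and dominance over the convexity cut [17]. Balas and Margot [4] follow the edges of a tighter relaxation of $P$, and Kazachkov et al. [11] reduce the number of edges needed. Towle and Luedtke [19] derive disjunctions from a cone whose vertex lies outside $K$.

The constructions in [4, 11, 15] inspect $K$ along finitely many edges. Our starting point is that the edges of a decomposition of depth $t$ lie in $n-t$ half-flats, the *pages*, which share a $t$-dimensional *spine*. We use these pages in full and obtain the following results.

1. **An exact criterion.** Theorem 4.1 characterizes the inequalities whose validity follows from the part of $K$ in the pages. We call them *book cuts* of level $t$. They include every decomposition cut of depth $t$. For bounded $K$ they also include every cut of [15, Theorem 4.1] whose pseudovertices lie in the spine.

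2. **Computation.** For fixed $t$, one linear program of polynomial size contains all decomposition cuts with a given spine (Proposition 5.1). If $K$ contains the $\varepsilon$-neighborhood of a convex set $K_0$ of radius $R$ about $x_0\in\operatorname{int}K_0$, a disjunction with at most $2(t+1)(9+8R/\varepsilon)^t$ terms yields all book cuts of $K_0$, and only cuts valid for $K$ (Theorem 5.1). The exponent $t$ is optimal for such disjunctions.

3. **An exponential gain.** For each $\alpha>0$ there are a fixed level and ellipsoids $K$ for which one book cut eliminates $[0,1]^n$. To do the same, a decomposition cut needs depth $(1-\alpha)n-\log_2n$, and full hyperplane activation [4] needs that many constraints of $P$ (Theorem 6.1). With a polytope $K$, an exponential gap occurs already at level 1.

Several ingredients are known. Certifying a cut by inclusion in the convex hull of known points underlies [3, 11], although testing such inclusions is coNP-complete in general [6]. The lifting in Section 2 is the extension step of the Hahn–Banach theorem, in the spirit of sequence-independent lifting [9] and cut-generating functions [5]. The linear program is that of Balas [2]. Low-dimensional dual spaces are standard when $K$ has low rank [14], and approximation in all $n$ dimensions is used in [12]. Our criterion and the size of our disjunction require no assumption on the rank.

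The comparisons concern single cuts. They do not cover tilted or aggregated hyperplanes, or cuts that exploit a quadratic description of $K$ [13, 18]. We report no numerical tests.

Section 2 introduces books and lifted inequalities, and Section 3 uses them to approximate $K$. Section 4 proves the criterion. Section 5 shows how to derive the cuts, and Section 6 examines their depth.

## 2. Books and Lifted Inequalities

We translate $x_0$ to the origin. The gauge

$$\psi(x)=\inf\{\lambda>0\mid x\in\lambda K\}$$

is finite, nonnegative and sublinear, and $\operatorname{int}K=\{x\mid\psi(x)<1\}$.

Let $0\le t\le n$ and $k=n-t$. Choose $k$ linearly independent constraints of $Ax\le b$ that are binding at $x_0$. Their slacks $s_1,\dots,s_k$ are linear functions of $x$, which we complete to linear coordinates $x=(z,s)\in\mathbf R^t\times\mathbf R^k$. Then $P\subseteq\Gamma:=\{(z,s)\mid s\ge0\}$. We write $e_j$ for a unit vector and $|\cdot|$ for the Euclidean norm.

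DEFINITION 2.1. The *spine* is $F=\{(z,0)\mid z\in\mathbf R^t\}$. The $j$th *page* is $W_j=\{(z,\lambda e_j)\mid z\in\mathbf R^t,\ \lambda\ge0\}$. The set $B=F\cup W_1\cup\dots\cup W_k$ is a *book of level* $t$.

We now take the inequalities that hold for $K$ in the spine and lift them to each page separately. Put

$$D=\{c\in\mathbf R^t\mid c^Tz\le\psi(z,0)\text{ for all }z\},$$

and for $c\in D$ put

$$\sigma_j(c)=\inf_{z\in\mathbf R^t}\{\psi(z,e_j)-c^Tz\},\qquad \ell_c(z,s)=c^Tz+\sum_{j=1}^k\sigma_j(c)s_j.\tag{2}$$

LEMMA 2.1. *The numbers $\sigma_j(c)$ are finite. A linear function $c^Tz+\beta^Ts$ is at most $\psi$ on $B$ if and only if $c\in D$ and $\beta_j\le\sigma_j(c)$ for all $j$.*

*Proof.* For $c\in D$, subadditivity gives
$$\psi(z,e_j)\ge\psi(z,0)-\psi(0,-e_j)\ge c^Tz-\psi(0,-e_j),$$
so the infimum is finite. By homogeneity, the inequality on $B$ need only be checked at the points $(z,0)$ and $(z,e_j)$. These give the stated conditions. □

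## 3. Approximation of Convex Sets by Pages

The pages provide the inner approximation

$$K_B=\operatorname{conv}(B\cap\operatorname{int}K)\subseteq\operatorname{int}K.$$

This set is $n$-dimensional, but it is described within $\Gamma$ by a family of inequalities with only $t$ parameters. For $x\in\Gamma$ let

$$\psi_B(x)=\inf\Big\{\sum_{j=0}^k\psi(x^j)\ \Big|\ x=\sum_{j=0}^kx^j,\ x^0\in F,\ x^j\in W_j\ (j\ge1)\Big\}.$$

By subadditivity, $\psi_B\ge\psi$ on $\Gamma$.

THEOREM 3.1. *For all $x\in\Gamma$ we have $\psi_B(x)=\max_{c\in D}\ell_c(x)$. Moreover,*

$$K_B=\{x\in\Gamma\mid\psi_B(x)<1\}=\{x\in\Gamma\mid\ell_c(x)<1\text{ for all }c\in D\}.$$

*Proof.* By Lemma 2.1, every decomposition of $x$ satisfies $\ell_c(x)=\sum_j\ell_c(x^j)\le\sum_j\psi(x^j)$. Hence $\ell_c(x)\le\psi_B(x)$.

For the converse, the idea is that the pages interact only through $z$, so one multiplier in $\mathbf R^t$ separates them. Fix $x=(z,s)\in\Gamma$. The function $g=\psi_B(\cdot,s)$ is an infimal convolution of finite nonnegative convex functions. It is therefore finite and convex on $\mathbf R^t$, and has a subgradient $c$ at $z$. Thus

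$$
\begin{aligned}
g(z)-c^Tz&=\inf_{z'}\{g(z')-c^Tz'\}\\
&=\inf_{z_0}\{\psi(z_0,0)-c^Tz_0\}+\sum_{j=1}^k\inf_{z_j}\{\psi(z_j,s_je_j)-c^Tz_j\}.
\end{aligned}
$$

The left side is finite, so every infimum on the right is finite. By homogeneity the first one is zero, which means $c\in D$. The $j$th term of the sum then equals $s_j\sigma_j(c)$, also when $s_j=0$. Hence $\psi_B(x)=\ell_c(x)$.

Each $\ell_c$ is less than 1 on $B\cap\operatorname{int}K$, and hence on $K_B$. Conversely, let $\psi_B(x)<1$. Choose a decomposition and numbers $\lambda_j>\psi(x^j)$ with $\sum_j\lambda_j=1$. Then $x=\sum_j\lambda_j(x^j/\lambda_j)\in K_B$. □

EXAMPLE 3.1. Let $K$ be the Euclidean unit ball in the coordinates $(z,s)$. Then $D=\{c\mid |c|\le1\}$ and $\sigma_j(c)=\sqrt{1-|c|^2}$. Therefore

$$K_B=\{(z,s)\in\Gamma\mid |z|^2+(s_1+\dots+s_k)^2<1\}.$$

## 4. Cutting Planes and Books

For an inequality $d^Tx\ge\delta$ we write $H^-=\{x\mid d^Tx<\delta\}$. The next definition says when inspecting $K$ on a set $X$ is enough to establish validity.

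DEFINITION 4.1. Let $x_0\in X\subseteq\mathbf R^n$. An inequality is *certified by* $X$ if it is valid for every convex set $K'$ with $X\cap\operatorname{int}K'=X\cap\operatorname{int}K$. An inequality certified by a book of level $t$ is a *book cut of level* $t$.

Taking $K'=K$ shows that every book cut is a $(P,\Omega)$-cut.

THEOREM 4.1. *For an inequality $d^Tx\ge\delta$ the following are equivalent.*

(A) *It is certified by $B$.*

(B) $P\cap H^-\subseteq K_B$.

(C) *For every $c\in D$ it holds on the polyhedron $\{x\in P\mid\ell_c(x)\ge1\}$.*

*Proof.* Conditions (B) and (C) are equivalent by Theorem 3.1, because $P\subseteq\Gamma$.

Assume (B), and let $K'$ be as in Definition 4.1. The convex set $\operatorname{int}K'$ contains $B\cap\operatorname{int}K$. It therefore contains $K_B$, and so it contains $P\cap H^-$. This proves (A).

Assume (A), fix $c\in D$, and put $K'=K\cap\{x\mid\ell_c(x)\le1\}$. Then $\operatorname{int}K'=\operatorname{int}K\cap\{x\mid\ell_c(x)<1\}$. Since $\ell_c\le\psi$ on $B$, we have $B\cap\operatorname{int}K'=B\cap\operatorname{int}K$. The inequality is thus valid for $K'$, which proves (C). □

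No weaker condition can therefore suffice if it depends on $K$ only through $B\cap\operatorname{int}K$. The condition may use all constraints of $P$ in any way.

To compare Theorem 4.1 with [15], we recall the notions used there. A *pseudovertex* $\tilde x$ is a point, not necessarily in $P$, at which $n$ linearly independent constraints are binding. It is *nondegenerate* if no other constraint is binding. These $n$ constraints define a cone $C(\tilde x)$. Two pseudovertices are *neighbors* if they share $n-1$ of their defining constraints.

An *N-set* is a set $S$ of nondegenerate pseudovertices such that, of any two neighbors, either each lies in the cone of the other or neither does. The cone $C_S(\tilde x)$ is the face of $C(\tilde x)$ spanned by the edges whose lines contain no other point of $S$.

The cone decomposition procedure of [15] doubles the set $\{x_0\}$ $t$ times. It produces an N-set at all of whose points the same $n-t$ constraints are binding [15, Lemma 4.1]. The set $K$ enters the procedure only through the requirement that these points lie in $\operatorname{int}K$.

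Let $P$ be full-dimensional, let $S$ be an N-set with $x_0\in S\subseteq\operatorname{int}K$, and let $d^T\tilde x\ne\delta$ for all $\tilde x\in S$. Porembski proves that $d^Tx\ge\delta$ is valid for $K$ in each of two cases.

(a) [15, Proposition 5.1] The set $S$ is produced by the procedure, and every edge direction $u$ of every $C_S(\tilde x)$ satisfies
$$d^Tu\ge\frac{\max\{\delta-d^T\tilde x,0\}}{\sup\{\lambda\mid\tilde x+\lambda u\in\operatorname{int}K\}},$$
with $1/\infty=0$. These inequalities are the decomposition cuts.

(b) [15, Theorem 4.1] The set $C_S(\tilde x)\cap H^-$ is empty for $\tilde x\in S\setminus H^-$, and lies in $\operatorname{int}K$ for $\tilde x\in S\cap H^-$. In addition, certain unit vectors, determined by $A,b,S,d,\delta$ alone, are recession directions of $\operatorname{int}K$.

Let $X(S)$ be the union of $S$ and the edges of the cones $C_S(\tilde x)$.

COROLLARY 4.1. *In case* (a), *and in case* (b) *with $K$ bounded, the cut is certified by $X(S)$. If also $S\subseteq F$, it is a book cut. In particular, every decomposition cut of depth $t$ is a book cut of level $t$.*

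*Proof.* The hypotheses of (a) depend on $K$ only through $X(S)\cap\operatorname{int}K$. They therefore hold for every $K'$ in Definition 4.1.

In case (b), boundedness implies that the set of unit vectors is empty. It also implies $d^Tu>0$ for all edge directions of $C_S(\tilde x)$ with $\tilde x\in H^-$. Hence $C_S(\tilde x)\cap H^-$ is the convex hull of a subset of $X(S)\cap\operatorname{int}K$, and the hypotheses again hold for every $K'$.

Finally, let $\tilde x\in S\cap F$. By nondegeneracy, the $k$ constraints of the book are among those defining $C(\tilde x)$. Along an edge at most one of their slacks changes, and it increases. Thus $S\subseteq F$ implies $X(S)\subseteq B$. □

COROLLARY 4.2. *The book cuts of level 0 are the inequalities implied by $Ax\le b$ and the intersection cut $\sum_j\psi(e_j)s_j\ge1$. Omitting one of the chosen constraints raises the level by one and preserves all book cuts. At level $n$, every inequality valid for $K$ is a book cut.*

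*Proof.* For $t=0$, (2) gives the single function $\sum_j\psi(e_j)s_j$. Omitting a constraint enlarges $B$. For $t=n$ we have $B=\mathbf R^n$. □

EXAMPLE 4.1. Let $K$ be the unit ball, let $t=1$, and let

$$P=\{(z,s_1,s_2)\ge0\mid z\le\tfrac12+s_1,\ z\le\tfrac12+s_2\}.$$

We seek the largest $\delta$ in $s_1+s_2\ge\delta$. On $P$ we have $z\le(1+s_1+s_2)/2$, so the intersection cut implies $\delta=1/3$.

The vertex $(\frac12,0,0)$ is degenerate. Dropping one of the last two constraints and decomposing along the $z$-axis gives $\delta=(\sqrt7-1)/4\approx0.41$. By Example 3.1, the book cut has $\delta=3/5$.

## 5. Deriving Book Cuts

Condition (C) involves infinitely many polyhedra, which we now replace by finitely many. Call a finite set $L\subseteq\mathbf R^n$ *admissible* if every $x\in\Gamma\setminus\operatorname{int}K$ satisfies $h^Tx\ge1$ for some $h\in L$. The *cuts of* $L$ are the inequalities that hold on all the sets

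$$P_h=\{x\in P\mid h^Tx\ge1\},\qquad h\in L.$$

If $L$ is admissible, its cuts are valid for $K$. By linear programming duality [2], they are the pairs $(d,\delta)$ for which the system

$$d=\mu_hh-A^Ty_h,\quad\delta\le\mu_h-b^Ty_h,\quad y_h\ge0,\quad\mu_h\ge0\qquad(h\in L,\ P_h\ne\emptyset)\tag{3}$$

is solvable. Any linear normalization and objective can be added, for instance those of [15, problem (32)]. If all $P_h$ are empty, then $P\cap\Omega=\emptyset$.

Our first construction uses only line searches and loses none of the decomposition cuts.

PROPOSITION 5.1. *Let $V\subseteq B$ be finite with $\operatorname{cone}V=\Gamma$, and let $L$ be the vertex set of*

$$\Pi=\{h\mid h^Tv\le\psi(v)\text{ for all }v\in V\}.$$

1. *$L$ is admissible, and its cuts are book cuts.*
2. *$L$ has at most $|V|^{2t}$ elements. For fixed $t$ it can be computed from $V$ and the values $\psi(v)$ in polynomial time.*
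3. *Suppose that $V$ contains an N-set $S\subseteq F$, the points at which the edges of the cones $C_S(\tilde x)$ leave $\operatorname{int}K$, and directions of the edges that do not leave it. Then every cut of Corollary 4.1 derived from $S$ is a cut of $L$.*

*Proof.* The polyhedron $\Pi$ contains the origin, and it is pointed because $V$ spans $\mathbf R^n$. For $x\in\Gamma=\operatorname{cone}V$, the function $h\mapsto h^Tx$ is bounded above on $\Pi$ and attains its maximum in $L$. By Lemma 2.1, $\Pi$ contains the coefficient vector of every $\ell_c$. Hence $\max_{h\in L}h^Tx\ge\psi_B(x)\ge\psi(x)$. With Theorem 4.1 this proves part 1.

At a vertex $h=(c,\beta)$, choose $n$ linearly independent binding constraints of $\Pi$. The variable $\beta_j$ occurs only in constraints with $v\in W_j\setminus F$, so at least one of these is chosen. Use one of them to eliminate $\beta_j$, for each $j$. There remain $t$ independent equations for $c$. Each is determined by one element of $V\cap F$ or by two elements of one page, so at most $|V|^2$ different equations can occur. Given $c$, each $\beta_j$ is the largest value that the constraints allow. Enumerating the $t$-subsets of these equations and testing the candidates proves part 2.

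For part 3, let $h\in L$. We have $h^Tx<1$ on $S$, $h^Tx\le1$ at the exit points, and $h^Tu\le\psi(u)=0$ for the remaining edge directions. Thus $h^Tx<1$ on $X(S)\cap\operatorname{int}K$. By Corollary 4.1 the cut is valid for $K\cap\{x\mid h^Tx\le1\}$, so it holds on $P_h$. □

The spine contains at most $m^t$ pseudovertices. A set $V$ with at most $(n+1)m^t+n+t$ elements therefore serves all N-sets in the spine at once.

The second construction captures all book cuts up to a margin. Its number of terms does not depend on $n$ or $m$.

THEOREM 5.1. *Let $E$ be the unit ball of a norm on $\mathbf R^n$, let $R,\varepsilon>0$, and let $K_0$ be convex with*

$$0\in\operatorname{int}K_0,\qquad K_0\subseteq RE,\qquad K_0+\varepsilon E\subseteq K.$$

*There is an admissible set $L$ with at most*

$$M=2(t+1)(9+8R/\varepsilon)^t$$

*elements such that every book cut for $K_0$ and $B$ is a cut of $L$. Given a net on a sphere in $\mathbf R^{t+1}$, the set $L$ is obtained from at most $(n-t+1)M$ convex programs in $t$ variables.*

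*Proof.* The idea is to round a separating hyperplane within the spine only. The lifting (2) then takes care of all other coefficients.

Put $\rho=R+\varepsilon$ and $\theta=\varepsilon/(4\rho)$. For an affine function $g(x)=\gamma-a^Tx$ let

$$\nu(g)=\max_{x\in\rho E}|g(x)|=|\gamma|+\rho\|a\|_*,$$

where $\|\cdot\|_*$ is the dual norm. Define $\nu_F$ in the same way for affine functions on $F$, using $E\cap F$. By the Hahn–Banach theorem, every affine function on $F$ has an extension to $\mathbf R^n$ with the same norm.

Let $\Phi$ be a maximal subset of the unit sphere of $\nu_F$ with pairwise distances at least $\theta$. The open balls of radius $\theta/2$ about its points are disjoint and lie in the shell with radii $1\pm\theta/2$. Comparing volumes in dimension $t+1$ gives

$$|\Phi|\,(\theta/2)^{t+1}\le(1+\theta/2)^{t+1}-(1-\theta/2)^{t+1}\le(t+1)\theta(1+\theta/2)^t.$$

Hence $|\Phi|\le2(t+1)(1+2/\theta)^t=M$.

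Let $\psi^0$, $D^0$ and $\ell^0_c$ be the objects of Section 2 for $K_0$. For each $\phi\in\Phi$ with $\phi(0)>0$, write $\phi(z)/\phi(0)=1-c^Tz$. If $c\in D^0$, put the coefficient vector of $\ell_c^0$ into $L$. This takes one convex program for the test and $k$ for the lifting. By Theorem 4.1(C), every book cut for $K_0$ is a cut of $L$.

It remains to prove admissibility. Let $x\in\Gamma\setminus\operatorname{int}K$. Choose $\lambda\in(0,1]$ such that $x'=\lambda x$ lies on the boundary of $K_0+\varepsilon E$. Then $x'\in\rho E$. A supporting functional $a$ at $x'$ with $\|a\|_*=1$ satisfies

$$a^Tx'=\gamma_0+\varepsilon,\qquad\text{where }\gamma_0=\sup_{y\in K_0}a^Ty\in(0,R].$$

The function $g(y)=\gamma_0+\varepsilon/2-a^Ty$ is at least $\varepsilon/2$ on $K_0$, and $g(x')=-\varepsilon/2$. The number $\mu=\nu_F(g|_F)$ lies in $(0,2\rho)$. By maximality of $\Phi$, there is $\phi\in\Phi$ with

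$$\nu_F(\mu\phi-g|_F)\le\mu\theta<\varepsilon/2.$$

Extend this difference to $\mathbf R^n$ with the same norm and add it to $g$. The resulting affine function $\tilde g$ equals $\mu\phi$ on $F$, is positive on $K_0$, and is negative at $x'$.

Write $\tilde g(z,s)/\tilde g(0)=1-c^Tz-\beta^Ts$. Positivity on $K_0$ gives $c^Tz+\beta^Ts\le\psi^0(z,s)$ everywhere. By Lemma 2.1, $c\in D^0$ and $\beta_j$ is at most the $j$th lifted coefficient of $\ell^0_c$. Thus $\ell_c^0$ is one of the functions in $L$. Since $x'\in\Gamma$ and $\tilde g(x')<0$, we obtain $\ell^0_c(x')>1$, and hence $\ell^0_c(x)>1$. □

In concave minimization the margin is supplied by the optimality tolerance $\eta$. Let $\hat f\le f(x_0)$ be the incumbent value, and suppose that $K=\{x\mid f(x)\ge\hat f-\eta\}$ is bounded and that $f$ has Lipschitz constant $\Lambda$ on $K$. Then we may take $K_0=\{x\mid f(x)\ge\hat f-\eta/2\}$ and $\varepsilon=\eta/(2\Lambda)$.

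The exponent $t$ cannot be lowered for disjunctions that retain the pages of $K_0$.

PROPOSITION 5.2. *Let $t\ge1$ and $0<\varepsilon\le1/12$. There are a dimension $n$, a norm, and sets $K_0,K$ as in Theorem 5.1 with $R=3/2$, having the following property. If $L$ is admissible and $h^Tx<1$ for all $h\in L$ and $x\in B\cap\operatorname{int}K_0$, then $|L|\ge(12\varepsilon)^{-t}$.*

*Proof.* Let $c_1,\dots,c_k$ be a maximal subset of $\{c\in\mathbf R^t\mid|c|\le1/2\}$ with pairwise distances at least $6\varepsilon$. Comparing volumes gives $k\ge(12\varepsilon)^{-t}$. Use the norm $\max\{|z|,\max_j|s_j|\}$ and put

$$K_0=\{(z,s)\mid|z|\le1,\ -1\le s_j\le1-c_j^Tz\text{ for all }j\},\qquad K=K_0+\varepsilon E.$$

On $K$ we have $s_j+c_j^Tz\le1+3\varepsilon/2$, so $(0,(1+2\varepsilon)e_j)\notin K$. Hence some $(c,\beta)\in L$ has $\beta_j\ge1/(1+2\varepsilon)$.

For $|z|\le1$, the point $(z,(1-c_j^Tz)e_j)$ lies in the closure of $B\cap\operatorname{int}K_0$. This gives $|c-\beta_jc_j|\le1-\beta_j<2\varepsilon$, and therefore $|c-c_j|<3\varepsilon$. Different indices $j$ thus need different elements of $L$. □

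## 6. Depth of Book Cuts

We first give a condition under which a valid cut is found at level $t$. Write $\|x\|_K=\max\{\psi(x),\psi(-x)\}$, which is a seminorm. The choice of the spine below follows the maximal-volume principle [8].

PROPOSITION 6.1. *Let $\operatorname{cone}(u_1,\dots,u_n)$ be defined by $n$ linearly independent constraints binding at $x_0$, and write $x=\sum_j\xi_ju_j$. Suppose that $\sum_j\xi_j\ge1$ is valid for $(1-\varepsilon)K$, where $0\le\varepsilon<1$. Suppose also that there are vectors $v_j$, spanning a space of dimension at most $t$, with*

$$\|u_j-v_j\|_K\le w:=\frac{\varepsilon}{2(t+1)}\qquad(j=1,\dots,n).$$

*Then $\sum_j\xi_j\ge1$ is a book cut of level $t$ for $K$, for a spine spanned by $t$ of the $u_j$.*

*Proof.* Among the $v_j$ choose a basis $(v_i)_{i\in T}$ of their span with maximal volume. By Cramer's rule, $v_j=\sum_{i\in T}\alpha_{ij}v_i$ with $|\alpha_{ij}|\le1$. Take the spine spanned by the $u_i$, $i\in T$.

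For $j\notin T$, the vector $r_j=u_j-\sum_{i\in T}\alpha_{ij}u_i$ lies in the page of $u_j$, and $\|r_j\|_K\le(t+1)w$. For $x\in P$, the vector $x^0=x-\sum_{j\notin T}\xi_jr_j$ lies in the spine. Hence

$$\psi_B(x)\le\psi(x^0)+\sum_{j\notin T}\xi_j\psi(r_j)\le\psi(x)+2(t+1)w\sum_j\xi_j.$$

If $\sum_j\xi_j<1$, then $\psi(x)<1-\varepsilon$, so the right side is less than 1. Now apply Theorems 3.1 and 4.1, and Corollary 4.2 if $|T|<t$. □

We next compare book cuts with cuts derived from edges. Let $P=[0,1]^n$ and $x_0=0$, and call a line through an edge of $P$ an *edge line*. The pseudovertices are now the vertices of $P$.

By Corollary 4.1, for bounded $K$ every cut of type (a) or (b) is certified by at most $n|S|$ edge lines. Activating $p$ constraints as in [4] gives the relaxation $[0,1]^p\times\mathbf R_+^{n-p}$. When $P\subseteq\operatorname{int}K$, the resulting cuts depend only on where its edges leave $\operatorname{int}K$, so they are certified by at most $n2^p$ edge lines.

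Let $\operatorname{Ent}(\kappa)=-\kappa\log_2\kappa-(1-\kappa)\log_2(1-\kappa)$.

THEOREM 6.1. *Let $t\ge3$, $n=tq$ and $P=[0,1]^n$, and put*

$$\kappa=\frac{1+1.02\sqrt t}{2t}<\frac12.$$

*There are an ellipsoid $K$ and a book of level $t$ with the following properties.*

1. *One book cut eliminates all of $P$. Theorem 5.1 yields such a cut with a number of terms that depends only on $t$.*
2. *A cut certified by $N$ edge lines eliminates at most $N\,2^{\operatorname{Ent}(\kappa)n}$ of the $2^n$ vertices of $P$.*

*Proof.* Divide the coordinates into $t$ groups of size $q$, and let $G_i(x)$ be the sum of the coordinates in group $i$. Let $o=(\frac12,\dots,\frac12)$ and $\omega=10^{-4}/t$, and define

$$\|x\|^2=\sum_{i=1}^tG_i(x)^2+\omega|x|^2,\qquad r^2=\|o\|^2=\frac{tq^2}{4}\Big(1+\frac{\omega}{q}\Big).$$

The maximum of $\|x-o\|$ over $P$ is $r$, and it is attained at $x_0=0$. Put

$$K=\{x\mid\|x-o\|\le1.01r\},\qquad K_0=\{x\mid\|x-o\|\le1.005r\}.$$

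Thus $K$ is the set used to prove that $x_0$ is optimal within 1%. Let the spine be spanned by one coordinate axis from each group.

*Part 1.* Let $x\in P$, and let $\tau\le n$ be the sum of its coordinates outside the spine. If $\tau=0$, then $x\in F\cap\operatorname{int}K_0$.

Otherwise, for each coordinate $j$ outside the spine, let $p^j$ be the point of the corresponding page with $j$th coordinate $\tau$ and with $G_i(p^j)=G_i(x)$ for all $i$. Then $x=\sum_j(x_j/\tau)p^j$, because both sides have the same group sums and the same coordinates outside the spine.

The absolute values of the coordinates of $p^j$ sum to at most $2\tau+\sum_iG_i(x)\le3n$, so $|p^j-o|\le4n$. Hence

$$\|p^j-o\|^2\le\frac{tq^2}{4}+16\omega n^2=1.0064\,\frac{tq^2}{4}<(1.005r)^2.$$

This shows that $P\subseteq\operatorname{conv}(B\cap\operatorname{int}K_0)$. By Theorem 4.1, $\sum_jx_j\ge n+1$ is a book cut for $K_0$ and for $K$. Theorem 5.1 applies with the norm $\|\cdot\|$, $R=2.005r$ and $\varepsilon=0.005r$, so $R/\varepsilon=401$.

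*Part 2.* Let $X$ be the union of the $N$ lines, and choose a vertex $v$ of $P$ on each. If $v+\lambda e_j\in K$ and $j$ belongs to group $i$, then $|G_i(v)+\lambda-q/2|\le1.01r$. Since $0\le G_i(v)\le q$, it follows that

$$|\lambda|\le q/2+1.01r\le\kappa n.$$

Let $y$ be a vertex whose Hamming distance from every chosen $v$ exceeds $\kappa n$. The affine function

$$g(x)=\sum_{j:\,y_j=0}x_j+\sum_{j:\,y_j=1}(1-x_j)$$

equals this distance at $v$, and $g(v+\lambda e_j)\ge g(v)-|\lambda|$. Hence $g>0$ on $X\cap K$. The set $K'=K\cap\{x\mid g(x)\ge0\}$ therefore satisfies $X\cap\operatorname{int}K'=X\cap\operatorname{int}K$. Since $g(y)=0$, we have $y\notin\operatorname{int}K'$, and the cut does not eliminate $y$.

Every eliminated vertex thus lies in one of $N$ Hamming balls of radius $\kappa n$. Each ball has $\sum_{i\le\kappa n}\binom ni\le2^{\operatorname{Ent}(\kappa)n}$ elements. □

To eliminate $P$, a decomposition cut consequently needs depth at least $(1-\operatorname{Ent}(\kappa))n-\log_2n$. Full activation needs at least that many constraints. Since $\operatorname{Ent}(\kappa)\to0$ as $t\to\infty$, a sufficiently large fixed level replaces $2^{(1-\alpha)n}$ edge lines for any given $\alpha>0$. These instances are close to having rank $t$, so the theorem compares families of cuts and is not a hardness result.

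An exponential gap occurs even at the first level.

PROPOSITION 6.2. *Let $q\ge20$, $n=3q+1$ and $P=[0,1]^n$. There is a polytope $K$ for which a book cut of level 1 eliminates $P$, whereas a cut certified by $N$ edge lines eliminates at most the fraction $N\exp(-q/120)$ of the vertices.*

*Proof.* Write $x=(z,s)$. Divide the coordinates of $s$ into groups $J_1,J_2,J_3$ of size $q$, with sums $G_1,G_2,G_3$. Put

$$K=\{(z,s)\mid|z+G_1-G_3|\le1.1q,\ G_2\le1.1q,\ G_1+G_3\le100q,\ s_j\ge-1\text{ for all }j\}.$$

For $x\in P$, let $z'=z+G_1-G_3$. Then

$$x=\Big(z',\sum_{j\in J_2}s_je_j\Big)+\sum_{j\in J_1}s_j(-1,e_j)+\sum_{j\in J_3}s_j(1,e_j).$$

The first summand lies in the spine or is a convex combination of the points $(z',G_2e_j)$, $j\in J_2$. In either case the points concerned have gauge at most $(q+1)/(1.1q)<0.96$. The vectors $(\mp1,e_j)$ in the two sums have gauge $1/(100q)$. Hence $\psi_B(x)<0.98$ and $P\subseteq K_B$.

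On each of the $N$ lines choose the vertex $v$ whose free coordinate is zero, and let $\pi(v)$ be the number of ones among its $s$-coordinates. If the line has the direction of $s_j$, its points in $K$ satisfy

$$-1\le s_j\le1.1q+1+\pi(v)\le1.15q+\pi(v).$$

For a vertex $y$ of $P$, with $s$-coordinates $y_j$, put

$$g(z,s)=\sum_{j:\,y_j=1}(1-s_j)+3\sum_{j:\,y_j=0}s_j.$$

On the part of the line in $K$ we have $g\ge g(v)-\pi(v)-1.15q$. This also holds for lines in the direction of $z$, on which $g$ is constant. As in the proof of Theorem 6.1, the vertex $y$ can be eliminated only if $g(v)-\pi(v)\le1.15q$ for one of the lines.

For uniformly random $y$, the quantity $g(v)-\pi(v)$ is a sum of $3q$ independent terms. Each is uniform on $\{0,1\}$ or on $\{-1,2\}$, so the sum has mean $1.5q$. By Hoeffding's inequality [10], it is at most $1.15q$ with probability at most

$$\exp\Big(-\frac{2(0.35q)^2}{27q}\Big)\le\exp(-q/120).$$

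Summing over the $N$ lines completes the proof. □
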